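# The Precise Runtime of the MOEA/D on OneMinMax: Only a Growing Communication Radius Gives the Best-Possible Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOEA/D splits a multi-objective problem into scalar subproblems, which pass their offspring to all subproblems within a communication radius $r$. Doerr, Elmoutassim, Krejca, and Mushiata Kibulu recently proved that its expected runtime on the OneMinMax benchmark of size $n$ is $\Theta(n^2)$ for every $r\ge1$, for both uniform and cyclical subproblem selection. We sharpen this to a leading constant and a limit law. For uniform selection and every radius $r\ge1$, the expected runtime is $(c^*+a_r+o(1))n^2$. Here $c^*\approx3.478$ is explicit, and $a_r=\Theta(1/r)$ is determined by a last-passage percolation model. The runtime divided by $n^2$, minus $a_r$, converges to the law with distribution function $\prod_{j\ge1}(1-\exp(-2js/e))^6$. For cyclical selection, the leading constant exceeds $c^*$ by $\Theta(\log(r+1)/r)$. Hence no constant radius is optimal, every radius tending to infinity is, and uniform selection beats cyclical selection for all large constant radii.

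## 1 Introduction

The decomposition-based multi-objective evolutionary algorithm (MOEA/D) [ZL07] keeps one solution for each of several scalar subproblems. It differs from independent optimization of these subproblems in that each offspring is also offered to neighboring subproblems. A user has to decide how far offspring are sent and in which order the subproblems are served.

The first runtime analysis of these choices is due to Doerr, Elmoutassim, Krejca, and Mushiata Kibulu [DEKM26]. They consider the OneMinMax (OMM) benchmark with one Chebyshev subproblem per Pareto optimum. Their main theorem gives an expected runtime of $\Theta(n^2)$ for every radius $r\ge1$ and for both uniform and cyclical selection, as opposed to $\Theta(n^2\log n)$ for $r=0$. This settles the order of growth. It leaves open whether the positive radii, or the two selection rules, differ in performance.

**Our Contribution.** We answer both questions in the setting of that theorem. Let $T$ denote the runtime.

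- For uniform selection and every $r=r(n)\ge1$, we prove $E[T]=(c^*+a_r+o(1))n^2$ and determine the limit law of $T/n^2-a_r$ (Theorem 1). The constant $c^*\approx3.478$ is given by an explicit series, and $1/(4r+2)\le a_r=O(1/r)$.
- For cyclical selection and $r\to\infty$, the same constant $c^*$ and the same limit law apply. For every $r\ge1$, we prove $E[T]=(c^*+\Theta(\log(r+1)/r)+o(1))n^2$ (Theorem 12).
- For uniform selection and constant $r$, we determine the time until a solution with at most $xn$ zeros is found, for fixed $x\in(0,1/2)$ (Lemma 9). It has order $n^2/r$, whereas the analysis of [DEKM26] gives $O(n^2/\sqrt r)$.

In particular, both the radius and the selection rule change the expected runtime by a constant factor.

**Outline.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states and proves the precise runtime guarantee. Section 5 treats cyclical selection with constant radius, and Section 6 concludes. Two technical proofs are in the appendix.

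## 2 Related Work

Li et al. [LZZZ16] started the runtime analysis of the MOEA/D and proved an $O(n^2\log n)$ bound for the present setting. The best previous result for this setting is the $\Theta(n^2)$ bound of [DEKM26]. Our Lemma 2 and Lemma 3(a)–(c) adapt arguments from that paper. We prove them here because we need them from arbitrary states and for partial goals.

Other configurations of the MOEA/D behave differently. Doerr, Krejca, and Weeks study fewer subproblems and power-law mutation [DKW24], as well as a self-adjusting decomposition [DKW26]. Tu, Zheng, and Doerr [TZD26] report an $O(n^{3/2}\log^2n)$ bound on OMM with fewer subproblems and a reference point that is updated during the run. None of these works analyzes the influence of the radius.

Lässig and Sudholt [LS14] introduced, for island models, the technique of balancing the time to spread a solution against the time to improve it. It underlies Lemma 3(b) and the lower bound in Lemma 7(a). Precise runtimes are known for some other algorithms. Hwang et al. [HPRTC18] determine the limit law for the (1+1) EA on OneMax, and Doerr and Qu [DQ23] obtain a leading constant for a version of the NSGA-II on OneJumpZeroJump.

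We also use several classical ideas. Time constants of percolation models go back to Hammersley and Welsh [HW65]. The stochastic monotonicity of bitwise mutation is used by Witt [Wit13], and lower bounds via bits that are never flipped appear in [DJW02]. Our limit law involves the height of Kingman's coalescent [Kin82], whose distribution is well known [Tav84, Gri06].

## 3 Preliminaries

We write $[a..b]=[a,b]\cap\mathbb Z$. Asymptotics refer to $n\to\infty$, and *fixed* means independent of $n$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$.

### The OneMinMax Benchmark

The benchmark [GL10] is $\mathrm{OMM}(x)=(|x|_0,|x|_1)$ for $x\in\{0,1\}^n$, and both objectives are maximized. We call the number $|x|_0$ of zeros the *value* of $x$. The Pareto front has one point for each value in $[0..n]$.

### The MOEA/D Algorithm

We use decomposition number $n$, uniform weights, the Chebyshev decomposition, and the reference point $(n,n)$. Up to a common factor, subproblem $i\in[0..n]$ then minimizes the following function of the value $w$:

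$$g_i(w)=\max\{i(n-w),(n-i)w\}=i(n-i)+\max\{i(i-w),(n-i)(w-i)\}.\tag{1}$$

The displayed definition in [DEKM26] has a minimum, but its case distinction and its proofs use the standard maximum, as we do.

Each subproblem holds one individual, initially independent and uniformly random. The *value of a subproblem* is the value of this individual. One iteration consists of three steps.

1. Select a subproblem $i$, either independently and uniformly at random (*uniform selection*) or in the repeating order $0,1,\dots,n$ (*cyclical selection*).
2. Create an offspring from the individual of $i$ by flipping each bit independently with probability $1/n$.
3. Every subproblem $j$ with $|j-i|\le r$ adopts the offspring if it is at least as good under $g_j$ as its current individual. The archive of non-dominated solutions is updated.

A value has *occurred* if an initial individual or an offspring had it. Subproblem $i$ has *seen* its initial value and the values of all offspring offered to it. It is *solved* if its value is $i$, and it then stays solved.

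A parent of value $w$ yields the values $w-1$, $w$, $w+1$ with respective probabilities at least

$$\frac{w}{en},\qquad\frac14,\qquad\frac{n-w}{en}.\tag{2}$$

A parent of value $k+d$, where $d\ge1$, yields a value at most $k$ with probability at most

$$\binom{k+d}{d}n^{-d}\le\Big(\frac{k+1}{n}\Big)^d.\tag{3}$$

### Runtime on OMM

The archive keeps every objective value that has occurred. So the *runtime* $T$ is the number of function evaluations until all values have occurred. We ignore the $n+1$ initial evaluations, count iterations, and let the algorithm run forever.

Let $\tau_k$ be the first time that a value at most $k$ has occurred, and let $\tau'_k$ be the same for a value at least $n-k$. For fixed $K\ge1$, let $C_K$ be the first time that all values in $[K..n-K]$ have occurred.

Exchanging zeros with ones, and subproblem $i$ with $n-i$, maps the algorithm to itself, except that it reverses the cyclical order. No argument in Section 4 depends on the direction of this order. We may therefore use this *symmetry* there.

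### A Last-Passage Percolation Model

Fix $r\ge1$. Give each site $i\in\mathbb Z$ an independent rate-1 Poisson process on $\mathbb R$, whose points we call *rings*. Each ring has an independent label $U$, uniform on $(0,1)$.

For $x\in(0,1)$, let $A_x$ and $B_x$ be independent Poisson variables with means $x$ and $1-x$. Let $-\xi_x$ be the quantile function of $B_x-A_x$. The *$x$-weight* of a ring is $\xi_x(U)$. It has the law of $A_x-B_x$, which approximates the decrease in value when a parent of value $xn$ is mutated.

A *path from $(i,t)$* is a finite, possibly empty, sequence of rings at increasing times after $t$. Its first ring is at a site within distance $r$ of $i$, and consecutive rings are at sites within distance $r$ of each other. Its weight is the sum of the weights of its rings.

Let $G_x(s)$ be the largest $x$-weight of a path from $(0,0)$ that ends by time $s$. We define

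$$\gamma_r(x)=\sup_{s>0}\frac{E[G_x(s)]}{s},\qquad s_r(x)=\int_x^{1/2}\frac{dz}{\gamma_r(z)},\qquad a_r=s_r(0).\tag{4}$$

## 4 Precise Runtime Guarantees for Non-Trivial Communication Radii

Let $E_1,E_2,\dots$ be independent exponential variables with mean 1, and let

$$S=e\sum_{k\ge1}\frac{E_k}{k(k+1)}.$$

Let $S'$ be an independent copy of $S$, and let $M=\max\{S,S'\}$. Our main result reads as follows.

**Theorem 1.** *Consider the MOEA/D of Section 3 on OMM with communication radius $r=r(n)\in[1..n]$. Assume that the selection is uniform, or that it is cyclical and $r\to\infty$. Then $T/n^2-a_r$ converges in distribution to $M$, and*

$$E[T]=(c^*+a_r+o(1))\,n^2 .$$

*Here $1/(4r+2)\le a_r\le\kappa/r$ for an absolute constant $\kappa$. For all $s>0$,*

$$\Pr(M\le s)=\prod_{j\ge1}\big(1-\exp(-2js/e)\big)^6,$$

*and*

$$c^*=E[M]=e\bigg(1+\pi\sum_{j\ge1}\frac{(-1)^{j-1}(2j+1)}{\cosh\big(\pi\sqrt{j^2+j-1/4}\,\big)}\bigg)\approx3.478 .$$

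The terms $a_r$ and $M$ come from two phases of the run.

In the *initial phase*, the smallest value falls from about $n/2$ to a large constant $K$. Subproblems with an index below the smallest value simply minimize the number of zeros. Progress is thus governed by the best line of ancestors, which is a heaviest path in the percolation model. This phase takes about $a_rn^2$ iterations, and the inner part of the front is covered meanwhile.

In the *final phase*, the smallest value $k\le K$ is held by the $k+1$ subproblems $0,\dots,k$. When selected, each of them improves it with probability about $k/(en)$. The waiting time is therefore nearly exponential with mean $en^2/(k(k+1))$. Summing over $k$ gives $S$, and the other end of the front gives $S'$.

The main obstacle in the final phase is that subproblems with an index above $k$ can also hold the value $k$ for a while. If $\Theta(n)$ of them did so once, they would find an improvement with constant probability and change the limit. We exclude this in Lemma 10 by showing that mutation creates barriers which small values cannot cross.

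### 4.1 An Upper Bound for Covering the Inner Part of the Front

This subsection applies to both selection rules. Its goal is Lemma 6. All constants in $O(\cdot)$ are absolute here, whereas $o(\cdot)$ may depend on fixed parameters.

For $k\in[0..n]$, we call subproblem $i$ *$k$-stable* if $i\le k/2$, or if $i\le k$ and $k(k+1)<n$.

**Lemma 2.** *Once subproblem $i$ has seen the value $y$, the following hold forever.*

*(a) If $i\le y$, then its value is at most $y$. If $i\ge y$, then its value is at least $y$.*

*(b) If $y\le k$ and $i$ is $k$-stable, then its value is at most $k$.*

*Proof.* Every later value $w$ of $i$ satisfies $g_i(w)\le g_i(y)$, so (a) follows from (1). For (b), both conditions for stability imply $in<(n-i)(k+1)$. Hence, for all $w>k$,

$$g_i(y)\le\max\{in,(n-i)k\}<(n-i)(k+1)\le g_i(w).\qquad\square$$

We use two facts about waiting times.

- **(W1)** Consider a phase that ends at a stopping time, and a given set $W$ of subproblems. If members of $W$ are selected $q$ times in expectation during the phase, then its expected length is at most $(n+1)(1+q/|W|)$. For uniform selection, this follows from Wald's equation. For cyclical selection, any $n+1$ consecutive iterations contain $|W|$ such selections.
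- **(W2)** Suppose that the expected remaining time until an event is at most $\mu\ge1$ from every reachable state. By Markov's inequality and restarts, the time exceeds $j\lceil2\mu\rceil$ with probability at most $2^{-j}$. By a union bound, the maximum of $m$ such times has expectation $O(\mu\log(m+1))$.

**Lemma 3.** *The following bounds on expected times hold from every state.*

*(a) If subproblems $0,\dots,\ell$ are $k$-stable and one of them has a value at most $k$, then all of them do after time $O(n(1+\ell/r))$.*

*(b) If subproblem $0$ has a value at most $k_0$, then, for $K\ge0$, it has a value at most $K$ after time*
$$O\big(nk_0+n^{3/2}\sqrt{k_0/r}+n^2/(K+1)\big).$$

*(c) If $i<j\le n/2$ and $i$ is solved, then all of $i,\dots,j$ are solved after time $O(n(j-i))$.*

*(d) Let $j\in[1..n/2]$ have seen $y$. Then $j$ is solved after time $O(n+n(j-y))$ if $y\le j$, and after time $O(n+n^2(y-j)/j)$ if $y\ge j$.*

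*Proof.* (a) By (2) and (W1), a given subproblem creates an offspring of its own value in expected time $O(n)$. By Lemma 2(b), this passes a value at most $k$ permanently to all members of $[0..\ell]$ within distance $r$. At most $2\lceil\ell/r\rceil$ such steps suffice.

(b) Suppose that subproblem 0 has a value at most $k$, where $k\ge1$. Let
$$\ell=\min\big\{\lfloor(k-1)/2\rfloor,\lfloor\sqrt{nr/k}\rfloor\big\}.$$
Subproblems $0,\dots,\ell$ are $k$-stable and $(k-1)$-stable. First apply (a) with $k$. Afterward, each selection of one of these subproblems yields a value at most $k-1$ with probability at least $k/(4n)$, by (2). Once this happens, apply (a) with $k-1$.

By (W1), subproblem 0 thus has a value at most $k-1$ after expected time
$$O\Big(n+\frac{n\ell}{r}+\frac{n^2}{k(\ell+1)}\Big)=O\Big(n+\frac{n^{3/2}}{\sqrt{rk}}+\frac{n^2}{k^2}\Big).$$
We sum this over $k\in[K+1..k_0]$.

(c) Each selection of a solved subproblem $h<n/2$ solves $h+1$ with probability at least $1/(2e)$.

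(d) Let $d=g_j(y)-g_j(j)$. By (1), subproblem $j$ can still take at most $d/(n-j)$ values above $j$ and at most $d/j$ values below $j$.

By Lemma 2(a), a value $w>j$ is left for good once $j$ creates $w-1$. So $j$ is selected with value $w$ at most $en/j$ times in expectation. For $w<j$, the corresponding bound is $en/(n-j)$. The total is at most $2end/(j(n-j))$ selections. The claim follows from (1) and (W1). $\square$

Apply (b) with $k_0=n$ and $K=0$, and then (c). With symmetry and (W2), this gives the following.

**Corollary 4.** *From every state, all subproblems are solved after expected time $O(n^2)$. The variable $T/n^2$ has an exponential tail, uniformly in $n$ and $r$. In particular, it is uniformly integrable.*

Next, we show that it suffices to solve a coarse grid of subproblems. For fixed $m\ge2$, let $\delta=1/(2m)$ and $I_l=[(l-1)\delta n..l\delta n]$ for $l\in[1..2m]$. Let $\sigma_m$ be the first time at which every $I_l$ contains a solved subproblem.

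**Lemma 5.** *For fixed $m\ge2$ and $K\ge1$,*
$$E\big[\max\{C_K-\sigma_m,0\}\big]=O\Big(\frac{\log m}{m}+\frac1{\sqrt{mr}}+\frac1K\Big)n^2+o(n^2).$$

*Proof.* By symmetry, it suffices to bound the time after $\sigma_m$ until all subproblems in $[K..n/2]$ are solved. Let $j_l\in I_l$ be solved at time $\sigma_m$.

For $l<m$, Lemma 3(c) applied to $j_l$ solves all of $I_{l+1}$ in expected time $O(\delta n^2)$. By (W2), all of $I_2,\dots,I_m$ are solved in expected time $O(\delta n^2\log m)$.

For $[K..\delta n]$, let $k_0=2\lceil\delta n\rceil$. Subproblems $0,\dots,j_1$ are $k_0$-stable, and for large $n$, subproblems $0,\dots,K$ are $K$-stable. We apply Lemma 3 five times.

1. By (a), subproblem 0 obtains a value at most $k_0$.
2. By (b), it obtains a value at most $K$.
3. By (a), subproblem $K$ obtains a value at most $K$.
4. By (d), subproblem $K$ is solved.
5. By (c), all of $[K..\delta n]$ is solved.

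The total expected time is $O(\delta+\sqrt{\delta/r}+1/K)n^2+o(n^2)$. $\square$

**Lemma 6.** *Fix integers $\rho,K\ge1$. If $r\ge\rho$, then*
$$E[C_K]=O\Big(\frac{\log(\rho+1)}{\rho}+\frac1K\Big)n^2+o(n^2).$$

*Proof.* Let $m=\rho+1$. By Lemma 5, it suffices to show that $E[\sigma_m]=O(n^2\log(\rho+1)/\rho)+o(n^2)$.

Fix $l\in[1..m]$, and let $j=\lfloor l\delta n\rfloor\in I_l$ and $W=[j-\rho..j]$. Every offspring created by a member of $W$ is seen by all members of $W$. Consider the phase until a member of $W$ creates a value in $W$.

Call a selection of a member of $W$ with value $w$ a *success* if the offspring has value
$$w-1\ \text{ for } w>j,\qquad w\ \text{ for } w\in W,\qquad w+1\ \text{ for } w<j-\rho.$$
A success with $w\in W$ ends the phase. After a success with $w\notin W$, no member of $W$ has value $w$ again, by Lemma 2(a).

For each $w$, let these selections take their offspring values from a separate independent sequence. The number of selections of $W$ during the phase is then at most $\sum_{w=0}^n\Gamma_w$, where the $\Gamma_w$ are independent geometric variables. By (2), their success probabilities are at least $w/(en)$ for $w>j$ and at least $1/(2e)$ for $w\le j$.

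This sum has expectation at most $en\ln(n/j)+2e(j+1)=O(n\log(\rho+1))$ and variance $O(\rho^2n)$. By Chebyshev's inequality, it is $O(n\log(\rho+1))$ w.h.p. Hence the phase lasts $O(n^2\log(\rho+1)/\rho)$ iterations w.h.p., where we use a Chernoff bound in the case of uniform selection. By Lemma 3(d), subproblem $j$ is solved after $O(n\rho)$ further iterations in expectation.

Symmetry and a union bound over $l$ give $\sigma_m=O(n^2\log(\rho+1)/\rho)$ w.h.p. By Corollary 4, the complementary event contributes $o(n^2)$ to the expectation. $\square$

### 4.2 The Exact Duration of the Initial Phase

In this subsection, the radius is fixed and the selection is uniform. We first collect the properties of the percolation model. The proof is in the appendix.

**Lemma 7.** *(a) The function $\gamma_r$ is non-decreasing. There is an absolute constant $c>0$ such that*
$$c\,r\sqrt x\le\gamma_r(x)\le(2r+1)e^{\varphi(x)},\qquad\text{where }\ \varphi(x)=x(e-1)-(1-x)(1-1/e).$$

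*For fixed $x\in(0,1)$ and $\varepsilon,\Lambda>0$, the following hold with probability tending to 1 as $s\to\infty$.*

*(b) Some path from $(0,0)$ ends by time $s$, uses only sites in $[-\varepsilon s..\varepsilon s]$, and has $x$-weight at least $(1-\varepsilon)\gamma_r(x)s$.*

*(c) For all $i\in[0..\Lambda s]$, every path from $(i,0)$ that ends by time $s$ has $x$-weight at most $(1+\varepsilon)\gamma_r(x)s$.*

We realize the values of the MOEA/D inside this model. The rings at the sites $[0..n]$ after time 0, in chronological order, are the iterations. A ring with label $U$ and parent value $w$ creates the value $f_w(U)$, where $f_w$ is the quantile function of the offspring value. For fixed $s$, there are $(s+o(1))n^2$ iterations up to time $sn$, w.h.p.

The offspring value is a sum of independent Bernoulli variables. Of these, $w$ have mean $1-1/n$ and the others have mean $1/n$. Hence $f_w(U)$ is non-decreasing in $w$.

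The next lemma compares mutations with weights. Its proof is also in the appendix.

**Lemma 8.** *Fix $x\in(0,1)$ and $\varepsilon,s>0$. W.h.p., the label $U$ of every ring in $[0..n]\times(0,sn]$ satisfies the following for all $w\in[0..n]$:*

- *$|f_w(U)-w|\le\sqrt n$;*
- *$f_w(U)\le w-\xi_x(U)$ if $w\ge(x+\varepsilon)n$;*
- *$f_w(U)\ge w-\xi_x(U)$ if $w\le(x-\varepsilon)n$.*

These two lemmas determine the length of the initial phase.

**Lemma 9.** *Let $r$ be fixed, and let the selection be uniform.*

*(a) For fixed $x\in(0,1/2)$, the ratio $\tau_{\lfloor xn\rfloor}/n^2$ converges in probability to $s_r(x)$.*

*(b) For fixed $m\ge2$ and $\varepsilon>0$, we have $\sigma_m\le(a_r+\varepsilon)n^2$ w.h.p.*

*Proof.* We write $\gamma=\gamma_r$ and use the continuous time of the model. W.h.p., all initial values are within $n^{2/3}$ of $n/2$. We apply Lemmas 7 and 8 a fixed number of times, so their conclusions hold simultaneously w.h.p.

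**No line of ancestors is too fast.** Let $x\in(0,1/2)$ and $s<s_r(x)$. We show that w.h.p. no value at most $xn$ occurs by time $sn$.

For a fixed integer $J$, let $\Delta=(1/2-x)/(J+1)$ and $x_l=1/2-(l+1)\Delta$, so that $x_J=x$. Divide time into consecutive stages $l\in[0..J-1]$ of lengths $t_ln$, where
$$t_l=\frac{(1-\Delta)\Delta}{\gamma(x_l+\Delta)}.$$
Since $\gamma$ is positive and monotone, $\sum_lt_l\to s_r(x)$ as $J\to\infty$. We choose $J$ such that the sum exceeds $s$.

We show by induction that no value at most $x_{l+1}n$ occurs by the end of stage $l$. Assume that no value at most $x_ln$ has occurred before stage $l$, which is true for $l=0$. Suppose that an individual of value at most $x_{l+1}n$ is created in stage $l$.

Consider its last ancestor of value above $x_ln$. The next individual in this line is created in stage $l$ and has a value of at least $x_ln-\sqrt n$. The remaining mutations of the line form a path within stage $l$, and all their parents have values at most $x_ln$. By Lemma 8, this path has $(x_l+\Delta)$-weight at least $\Delta n-\sqrt n$. By Lemma 7(c), its weight is at most $(1+\Delta)(1-\Delta)\Delta n$. For large $n$, this is a contradiction.

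**A fast path exists near any given site.** Let $x\in(0,1/2)$, $s>s_r(x)$, and $0<\eta<z<1/2$. For a path with labels $U_1,\dots,U_q$, define
$$w_0=\lfloor n/2+n^{2/3}\rfloor,\qquad w_h=f_{w_{h-1}}(U_h).$$
We show that w.h.p. some path from $(\lfloor zn\rfloor,0)$ ends by time $sn$, stays within distance $\eta n$ of its start, and has $w_q\le xn$.

Now let $\Delta=(1/2-x)/J$ and $x_l=1/2+(1-l)\Delta$, so that $w_0\le x_0n$ and $x_{J+1}=x$. Stage $l\in[0..J]$ has length $t_ln$, where
$$t_l=\frac{\Delta}{(1-\Delta)\,\gamma(x_{l+1}-\Delta)}.$$
We choose $J$ so large that $\Delta<x$ and $\sum_lt_l<s$.

Suppose that the path built before stage $l$ ends with $w_h\le x_ln$. The rings of stage $l$ are independent of the past. By Lemma 7(b), the path has w.h.p. a continuation in stage $l$ that has $(x_{l+1}-\Delta)$-weight at least $\Delta n$ and stays within distance $\eta n/(J+1)$ of its start.

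As long as $w_h>x_{l+1}n$, each further ring lowers $w_h$ by at least its weight, by Lemma 8. So some prefix of the continuation reaches $w_h\le x_{l+1}n$, and we append this prefix. After stage $J$, we have the desired path.

**The algorithm keeps up with this path.** Let $y\ge z+\eta$, and suppose that no value at most $yn$ occurs before the last ring of the path. Then the $h$-th ring creates a value at most $w_h$, by induction on $h$.

Indeed, the subproblem of this ring has seen a value $v\le w_{h-1}$. This is its initial value if $h=1$, and the offspring value of the previous ring otherwise. The index of the subproblem is at most $yn<v$. So its value is at most $w_{h-1}$ by Lemma 2(a), and the monotonicity of $f_w$ in $w$ completes the induction.

**Part (a).** The lower bound is the first step. For the upper bound, take $z=x/2$, $\eta=x/4$, and $y=x$. Either a value at most $xn$ occurs before the last ring of the path, or this ring creates one.

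**Part (b).** Fix $l\in[1..m]$. Let $z=(l-1/2)\delta$, $0<\eta<\delta/4$, $y=z+\eta$, and $x=z+2\eta$. Choose $s$ with $s_r(x)<s<s_r(y)$, and note that $s<a_r$.

W.h.p., the path exists and no value at most $yn$ occurs by time $sn$. The subproblem $j$ of its last ring has then seen a value in $(yn,xn]$. This value lies in $[j..j+3\eta n+1]$. Moreover, $j\in I_l$ and $j\ge\delta n/5$ for large $n$.

By Lemma 3(d) and Markov's inequality, $j$ is solved within $\varepsilon n^2/2$ further iterations, except with probability $O(\eta/(\delta\varepsilon))+o(1)$. Since $\eta$ can be arbitrarily small, $I_l$ contains a solved subproblem after $(a_r+\varepsilon)n^2$ iterations w.h.p. Symmetry and a union bound finish the proof. $\square$

### 4.3 The Limit Law of the Final Phase

This subsection applies to both selection rules and to every $r=r(n)\ge1$. Implicit constants may now depend on fixed parameters, but not on $r$. We first show that small values are improved only in the expected way.

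**Lemma 10.** *Fix $K\ge1$ and $\Lambda>0$. W.h.p., all initial values exceed $K+1$, and the following holds in the first $\Lambda n^2$ iterations. Whenever a subproblem $i$ of value $w$ creates a value $y$ with $y<w$ and $y\le K$, we have $w=y+1$ and $i\le w$.*

*Proof.* The claim on the initial values follows from a Chernoff bound. Below, we only count the first $\Lambda n^2$ iterations.

**Parents of a fixed value.** Let $w$ be fixed. The subproblems $i\le w$ are selected $O(n)$ times in expectation. A subproblem $i>w$ of value $w$ creates $w+1$ with probability at least $1/4$, and it then never has value $w$ again, by Lemma 2(a). So it is selected with value $w$ at most four times in expectation. In total,

$$\text{the expected number of iterations with parent value } w \text{ is } O(n).\tag{5}$$

**Jumps.** By (3), a parent of value at least $K+3$ yields a value at most $K$ with probability $O(n^{-3})$. A parent of value at most $K+2$ loses two or more with probability $O(n^{-2})$. By (5), the expected number of iterations of either kind is $O(1/n)$. Thus, w.h.p., we always have $w=y+1$.

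**Stray iterations.** Let $L=K+1$, and call values at most $L$ *low*. An iteration is *stray* if its parent value $w$ is low and its subproblem $i$ satisfies $i>w$. It remains to show that w.h.p. no stray iteration decreases the value.

Each stray iteration does so with conditional probability at most $L/n$. Hence, w.h.p., none of the first $\sqrt n$ stray iterations does. We show that w.h.p. there are no more than $\sqrt n$ of them. The subproblems $i\le L$ contribute $O(1)$ in expectation, as seen above, so we only consider $i>L$.

**Seeds.** A *seed* is an iteration whose offspring is low and whose parent is not. By (3) and (5), parents of value $L+1$ give $O(n)\cdot O(1/n)$ seeds in expectation. Larger parents give $O(n^2)\cdot O(n^{-2})$. So there are at most $\ln n$ seeds w.h.p.

**Barriers.** Let $[0..L]$ be block 0. Split $[L+1..n]$ into consecutive blocks $1,2,\dots$ of $r$ subproblems each, the last one possibly shorter. An offspring created in a block $b\ge1$ is seen by all of block $b$. No offspring is seen beyond the two blocks adjacent to the one creating it.

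A low parent $w$ yields the value $L+1$ if exactly $L+1-w$ of its ones and no other bits flip. This has probability at least some constant $p=p(K)>0$. Once it happens in a block $b\ge1$, no member of this block has a low value again, by Lemma 2(a).

Equip each block $b\ge1$ with its own sequence of independent coins that show heads with probability $p$. We realize the mutations such that the $h$-th iteration with a low parent in block $b$ creates $L+1$ whenever the $h$-th coin of this block shows heads. Let $N_b$ be the position of the first heads.

Block $b$ then has at most $N_b$ iterations with a low parent. If $N_b=1$, we call the block a *barrier*. A barrier never creates a low offspring from a low parent.

The $N_b$ are independent geometric variables, and there are at most $n$ of them. So w.h.p. all of them are at most $\ln^2n$, and any $\lceil\ln^2n\rceil$ consecutive blocks with positive index include a barrier.

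Consider a stray iteration in a block $b\ge1$. No initial individual is low, so we can trace the ancestors of its parent back to the most recent seed. Consecutive mutations on this line take place in equal or adjacent blocks. Every mutation strictly between the seed and the stray iteration has a low parent and a low offspring. Hence no barrier lies strictly between the block of the seed and block $b$.

Thus $b$ is within distance $O(\ln^2n)$ of one of at most $\ln n$ seed blocks. The blocks $b\ge1$ therefore have $O(\ln^5n)$ stray iterations in total. $\square$

Let $S_K$ and $S'_K$ be the sums defining $S$ and $S'$, restricted to $k\le K$.

**Lemma 11.** *Fix $K\ge1$. The pair $(\tau_0-\tau_K,\ \tau'_0-\tau'_K)/n^2$ converges in distribution to $(S_K,S'_K)$. W.h.p., all values in $[0..K]$ occur by time $\tau_0$, and all values in $[n-K..n]$ occur by time $\tau'_0$.*

*Proof.* For $k\in[1..K]$, a *$k$-trial* is an iteration that selects a subproblem $i\le k$ of value $k$. Let the $k$-trials take their offspring values from a separate independent sequence, and let $Z_k$ be the position of its first entry below $k$. Define $Z'_k$ symmetrically at the other end of the front.

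For $n>2K$, these $2K$ kinds of trials are disjoint. So all $Z_k$ and $Z'_k$ are independent geometric variables, with success probability
$$\frac kn\Big(1-\frac1n\Big)^{n-1}+O(n^{-2})=(1+o(1))\frac{k}{en}.$$
Hence $Z_k/n$ and $Z'_k/n$ converge jointly to independent exponential variables with mean $e/k$.

Fix $\Lambda$. W.h.p., the conclusion of Lemma 10 holds at both ends. Also w.h.p., for each $k\le K$ and each $t\le\Lambda n^2$, the first $t$ iterations contain $t(k+1)/(n+1)\pm n^{2/3}$ selections from $[0..k]$. This is immediate for cyclical selection and follows from Kolmogorov's maximal inequality for uniform selection. We assume these events and $T\le\Lambda n^2$.

Let $k\in[0..K]$. In iteration $\tau_k$, the parent value exceeds $k$ and the offspring value does not. By Lemma 10, the parent has value $k+1$, the offspring has value $k$, and the selected subproblem $i$ is at most $k+1$. This proves the second claim. It also shows, for $k\ge1$, that iteration $\tau_{k-1}$ is the $Z_k$-th $k$-trial.

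Since $r\ge1$, subproblem $\min\{i,k\}$ sees the value $k$ at time $\tau_k$. By Lemmas 2(b) and 3(a), w.h.p. all of $0,\dots,k$ have values at most $k$ from time $\tau_k+n^{3/2}$ on. From then until $\tau_{k-1}$, every selection from $[0..k]$ is a $k$-trial. No $k$-trial takes place up to time $\tau_k$.

Therefore, the interval $(\tau_k,\tau_{k-1}]$ contains $Z_k+O(n^{2/3})$ selections from $[0..k]$, and
$$\tau_{k-1}-\tau_k=\frac{(n+1)Z_k}{k+1}\pm O(n^{5/3}).$$
The same holds at the other end. We sum over $k\in[1..K]$. By Corollary 4, $\Pr(T>\Lambda n^2)$ tends to 0 as $\Lambda\to\infty$, uniformly in $n$, which proves the lemma. $\square$

### 4.4 Proof of the Precise Runtime Guarantee

*Proof of Theorem 1.* **The size of $a_r$.** By Lemma 7(a), $a_r\le\int_0^{1/2}dx/(cr\sqrt x)=O(1/r)$. The function $\varphi$ is affine, and $\varphi(1/4)=(e-1)(1-3/e)/4<0$. So Jensen's inequality gives
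$$a_r\ge\frac1{2r+1}\int_0^{1/2}e^{-\varphi(x)}\,dx\ge\frac{e^{-\varphi(1/4)}}{2(2r+1)}\ge\frac1{4r+2}.$$

**Convergence.** Every subsequence of $(r(n))_n$ has a further subsequence that is constant or tends to infinity. So it suffices to treat these two cases. Let $a=a_r$ in the first case. Let $a=0$ in the second case, where $a_r\to0$.

Let $D_K=\max\{\tau_0-\tau_K,\ \tau'_0-\tau'_K\}$. We have $T\ge\max\{\tau_0,\tau'_0\}$ and $\tau_K,\tau'_K\le C_K$. With the second claim of Lemma 11, we obtain w.h.p.

$$\min\{\tau_K,\tau'_K\}+D_K\le T\le C_K+D_K.\tag{6}$$

Fix $\varepsilon>0$. W.h.p., $\min\{\tau_K,\tau'_K\}\ge(a-\varepsilon)n^2$. This is trivial for $a=0$, and otherwise it follows from Lemma 9(a) with a small $x$ and symmetry. Moreover,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr\big(C_K>(a+\varepsilon)n^2\big)=0.$$
For $r\to\infty$, this follows from Lemma 6 with arbitrarily large $\rho$ and Markov's inequality. For constant $r$, it follows from Lemmas 9(b) and 5 with arbitrarily large $m$ and Markov's inequality.

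By (6), we thus have
$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr\big(|T/n^2-a-D_K/n^2|>\varepsilon\big)=0.$$
By Lemma 11, $D_K/n^2$ converges in distribution to $M_K=\max\{S_K,S'_K\}$, and $M_K$ increases to $M$. So $T/n^2-a$ converges in distribution to $M$. By Corollary 4, the expectations converge as well.

**The law of $M$.** Let $\lambda_k=k(k+1)/2$ and $H=2S/e=\sum_kE_k/\lambda_k$. This is the height of Kingman's coalescent. For $t>0$, its distribution function is [Tav84]
$$F(t)=\sum_{j\ge0}(-1)^j(2j+1)e^{-\lambda_jt}.$$
Jacobi's identity states that $\sum_{j\ge0}(-1)^j(2j+1)q^{j(j+1)/2}=\prod_{j\ge1}(1-q^j)^3$ for $|q|<1$. Since $\Pr(M\le s)=F(2s/e)^2$, the product formula follows.

For the mean, let $\theta\ge1$. Insert $y^2=2\theta-1/4$ into $\cosh(\pi y)=\prod_{k\ge0}(1+y^2/(k+1/2)^2)$, and use Wallis' product $\prod_{k\ge1}k(k+1)/(k+1/2)^2=\pi/4$. This gives
$$\int_0^\infty e^{-\theta t}F(t)\,dt=\frac1\theta\prod_{k\ge1}\frac{\lambda_k}{\lambda_k+\theta}=\frac{2\pi}{\cosh\big(\pi\sqrt{2\theta-1/4}\,\big)}.$$
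Since $1-F^2=(1-F)+(1-F)F$ and $E[H]=2$, we obtain
$$\frac2eE[M]=2+\sum_{j\ge1}(-1)^{j-1}(2j+1)\int_0^\infty e^{-\lambda_jt}F(t)\,dt.$$
The series converges absolutely, which justifies the termwise integration. This is the claimed formula for $c^*$. $\square$

## 5 A Logarithmically Larger Overhead for Cyclical Selection

We complement Theorem 1 by determining how the leading constant depends on the radius under cyclical selection.

**Theorem 12.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for cyclical selection and every $r=r(n)\in[1..n]$,*
$$c^*+\kappa_1\frac{\ln(r+1)}{r}-o(1)\le\frac{E[T]}{n^2}\le c^*+\kappa_2\frac{\ln(r+1)}{r}+o(1).$$

By Theorems 1 and 12, under either selection rule, $E[T]/n^2$ converges to $c^*$ if and only if $r\to\infty$. For every sufficiently large constant $r$, cyclical selection needs $\Omega(n^2)$ more evaluations in expectation than uniform selection.

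Call one pass through $0,\dots,n$ a *sweep*. The extra logarithm arises because a line of ancestors can move toward subproblem 0 by only $r$ indices per sweep.

**Lemma 13.** *There is an absolute constant $\beta>0$ such that, for cyclical selection and all fixed $r,K\ge1$, w.h.p.*
$$\tau_K\ge\frac\beta3\cdot\frac{\ln(r+1)}{r}\,n^2.$$

*Proof.* Let $R=r+1$ and $t=\lfloor\beta n\ln(R)/R\rfloor$, where $\beta\le1/2$ is chosen below. It suffices to show that w.h.p. $\tau_K$ does not lie in the first $t$ sweeps. Suppose that it does. By Lemma 10, we may assume that iteration $\tau_K$ selects a subproblem of index at most $K+1$.

**Encoding the line of ancestors.** Represent the iteration that selects $i$ in sweep $p$ by the point $(p,\ i+rp)$. Consider the mutations that lead from an initial individual to the offspring of iteration $\tau_K$.

Both coordinates are non-decreasing along this line. Indeed, $i$ increases within a sweep, and when $p$ increases, $i$ decreases by at most $r$. The last point has second coordinate at most $Z=K+1+rt$.

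Hence all these points lie on a lattice path from $(1,0)$ to $(t,Z)$ with steps $(1,0)$ and $(0,1)$. Each such lattice path has $Z+t=Rt+K+1$ points. For large $n$, their number is at most
$$\binom{Z+t}{t}\le(3R)^t.$$

**Bits that never flip.** Choose for each iteration in advance the set of positions that it flips. Fix one lattice path and one of the $n+1$ initial individuals. Count the positions that are zero in this individual and that no iteration on the lattice path flips.

For large $n$, this count is binomial with $n$ trials and a success probability of at least
$$\frac12\Big(1-\frac1n\Big)^{Z+t}\ge\frac{1}{3\sqrt R}.$$
By a Chernoff bound, it is at most $K$ with probability at most $\exp(-n/(24\sqrt R))$.

For the initial ancestor and a lattice path containing the line of ancestors, the count must be at most $K$. By a union bound, this has probability at most
$$(n+1)\exp\Big(\frac{\beta n\ln(R)\ln(3R)}{R}-\frac{n}{24\sqrt R}\Big).$$
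The function $\ln(R)\ln(3R)/\sqrt R$ is bounded on $R\ge2$. So this probability is $o(1)$ for a sufficiently small absolute constant $\beta$. $\square$

*Proof of Theorem 12.* By passing to subsequences and using Theorem 1, we may assume that $r$ is fixed. Fix $K$. Since $0\le D_K\le T$, Corollary 4 and Lemma 11 give $E[D_K]/n^2\to E[M_K]\le c^*$.

Inequality (6) relies only on Lemma 11, so it holds here too. With uniform integrability, it gives $E[T]\le E[C_K]+E[D_K]+o(n^2)$. The upper bound follows from Lemma 6 with $\rho=r$ by letting $K\to\infty$.

For the lower bound, let $\alpha=\beta\ln(r+1)/(3r)$. By Lemma 13, w.h.p.
$$T\ge\max\{\alpha n^2+\tau_0-\tau_K,\ \tau'_0-\tau'_K\}.$$
Lemma 11 and $\Pr(S_K\ge S'_K)=1/2$ then give
$$\liminf_{n\to\infty}\frac{E[T]}{n^2}\ge E\big[\max\{\alpha+S_K,S'_K\}\big]\ge E[M_K]+\frac\alpha2.$$
Letting $K\to\infty$ proves the claim. $\square$

## 6 Conclusion

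We refined the $\Theta(n^2)$ runtime of the MOEA/D on OMM by separating two costs. The last few Pareto optima at the two ends of the front take a random time of about $Mn^2$, with mean $c^*n^2\approx3.478\,n^2$, for every positive radius and both selection rules. Getting close to these ends adds $\Theta(n^2/r)$ under uniform selection and $\Theta(n^2\log(r+1)/r)$ under cyclical selection, up to $o(n^2)$. Radius 1 thus gives the optimal order of growth, whereas the optimal leading constant requires a radius that tends to infinity, however slowly.

Some questions remain open. The constant $a_r$ is characterized by (4), but we have no closed form for it. For cyclical selection with a constant radius, we determined the excess over $c^*$ only up to constant factors and did not prove that $E[T]/n^2$ converges. Finally, our analysis is restricted to bitwise mutation and one subproblem per Pareto optimum. The final phase is slow because few subproblems are located near the ends of the front, so non-uniform weights are a natural next topic.

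## A Appendix: Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* We write $\gamma=\gamma_r(x)$ and $G=G_x$. The empty path shows that $G(s)\ge0$.

The expected number of paths from $(0,0)$ that have $q$ rings and end by time $s$ is $((2r+1)s)^q/q!$. So there are almost surely finitely many paths from $(0,0)$ ending by time $s$, and the largest number of rings on such a path has finite expectation.

**Part (a), monotonicity and upper bound.** The law of $A_x-B_x$ increases stochastically in $x$. Hence all weights, and thus $\gamma_r$, are non-decreasing in $x$.

We have $E[e^{\xi_x(U)}]=e^{\varphi(x)}$. Summing over all paths gives
$$E\big[e^{G(s)}\big]\le\sum_{q\ge0}\frac{((2r+1)s)^q}{q!}e^{q\varphi(x)}=\exp\big((2r+1)s\,e^{\varphi(x)}\big).$$
The upper bound follows from Jensen's inequality.

**Part (a), lower bound.** At each site, rings of non-negative weight have a rate of at least $\Pr(B_x=0)\ge1/e$. Rings of positive weight have a rate of at least $\Pr(A_x=1,B_x=0)=x/e$.

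Let $s=1/(r\sqrt x)$. Build a path from $(0,0)$ by moving from the current site $i$ to the next ring of non-negative weight at a site in $[i+r/2..i+r]$. The number of moves by time $s$ is Poisson with a mean $\lambda\ge rs/(2e)=1/(2e\sqrt x)$.

By the Paley–Zygmund inequality, there are at least $\lambda/2$ moves with a probability bounded below by an absolute constant. In this case, the path reaches a site $d\ge r/(8e\sqrt x)$.

Every site in $[1..d]$ is within distance $r$ of a ring of this path. So any ring at such a site during $(s,2s]$ can be appended to a prefix of the path. Given the past, the number of these rings with positive weight is Poisson with mean at least $dsx/e\ge1/(8e^2)$.

Thus $\Pr(G(2s)\ge1)$ is bounded below by an absolute constant. This gives $\gamma\ge E[G(2s)]/(2s)\ge c\,r\sqrt x$.

**Part (b).** Choose $s_0$ with $E[G(s_0)]\ge(1-\varepsilon/2)\gamma s_0$. In each of $\lfloor s/s_0\rfloor$ consecutive time intervals of length $s_0$, continue from the current site with a heaviest path within this interval. Break ties uniformly at random.

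Relative to their starting points, these pieces are independent and identically distributed. The largest distance of a piece from its start is integrable, and its displacement has mean 0 by reflection symmetry.

By the strong law of large numbers, the total weight is at least $(1-\varepsilon)\gamma s$ for large $s$, and all starting sites of pieces are within $o(s)$ of 0. By integrability, the largest distance covered within any one of these pieces is also $o(s)$ almost surely.

**Part (c).** By (b) and $G(s)\ge0$, we have $E[\max\{\gamma-G(s)/s,0\}]\to0$. By definition, $E[G(s)/s]\le\gamma$. Together, these imply $E[\max\{G(s)/s-\gamma,0\}]\to0$. So $G(s)/s\to\gamma$ in probability.

To handle all starting sites at once, choose $\theta>0$ with $(1+\theta)^2\le1+\varepsilon$, and let $d=\lceil\theta s/(2e)\rceil$. The number of multiples $j$ of $d$ in $[0..\Lambda s]$ is bounded as $s\to\infty$.

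For each such $j$, start at $(j,-\theta s)$ and wait successively for rings of non-negative weight at $j+1,j+2,\dots,j+d$. The waiting times are independent and exponential with mean at most $e$. So, with probability tending to 1, all these paths end before time 0.

In this case, every path from $(i,0)$ with $i\in[j..j+d]$ extends to a path from $(j,-\theta s)$ of at least the same weight. By the convergence just shown and a union bound over $j$, with probability tending to 1, all paths from the points $(j,-\theta s)$ that end by time $s$ have weight at most $(1+\theta)^2\gamma s\le(1+\varepsilon)\gamma s$. $\square$

*Proof of Lemma 8.* There are $O(n^2)$ relevant rings in expectation and $n+1$ values of $w$. So it suffices to show that, for each $w$, each statement fails for a uniform $U$ with probability $n^{-\omega(1)}$, uniformly in $w$.

Let $L=\lceil\sqrt n\rceil$. A mutation flips at least $L$ bits with probability at most $1/L!$. This proves the first statement.

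For the other two, let $\mu=-\ln(1-1/n)$, so that $n\mu\to1$. Among $k$ independent exponential clocks of rate 1, the number that expire by time $\mu$ is $\mathrm{Bin}(k,1/n)$. This count grows at rate at most $k$, and at rate at least $k-L$ until it reaches $L$. For $k\ge L$, we therefore have, in the stochastic order,

$$\min\{L,\mathrm{Poi}((k-L)\mu)\}\preceq\mathrm{Bin}(k,1/n)\preceq\mathrm{Poi}(k\mu).\tag{7}$$

The second relation holds for all $k\ge0$.

The change $X$ in value under mutation is a difference $\mathrm{Bin}(n-w,1/n)-\mathrm{Bin}(w,1/n)$ of independent variables. Let $Y=B_x-A_x$ and $\eta=\Pr(\mathrm{Poi}(1)>L)=n^{-\omega(1)}$.

Suppose that $w\ge(x+\varepsilon)n$. For large $n$, we have $(w-L)\mu\ge x$ and $(n-w)\mu\le1-x$. By (7), we can couple $X$ and $Y$ such that $X\le Y$ except with probability $\eta$. Hence $\Pr(X\le z)\ge\Pr(Y\le z)-\eta$ for all integers $z$.

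The quantile functions of $X$ and $Y$ are $f_w-w$ and $-\xi_x$. If $f_w(U)-w>-\xi_x(U)$, then some integer $z$ satisfies
$$\Pr(X\le z)<U\le\Pr(Y\le z).$$
Each of these intervals has length at most $\eta$. They are empty for $z\ge n$. For $z<-n$, they are all contained in the interval for $z=-n-1$. So the failure probability is at most $(2n+1)\eta=n^{-\omega(1)}$.

If $w\le(x-\varepsilon)n$, then $w\mu\le x$ and $(n-w-L)\mu\ge1-x$ for large $n$. Now (7) gives a coupling with $X\ge Y$ except with probability $\eta$. The same argument applies with the inequalities reversed. $\square$
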